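# Local and Global Inference for Nonparanormal Graphical Models from Within-Sample Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies inference on a high dimensional nonparanormal graphical model when each of the $n$ observations has passed through its own unknown increasing map, so that only the ordering of the variables within an observation can be trusted. Uncalibrated expression arrays, compositional data and ranking data have this form. For margins of comparable scale, we show that the problem is governed by the overlap $m$, roughly the number of variables that share the range of a given variable, and that it has a phase transition at $m\approx\sqrt n$. Above the transition the orderings lose nothing asymptotically. Quantile normalization followed by normal scores gives edge tests and confidence intervals that attain the Gaussian efficiency bound, and a confidence subgraph with the optimal detection constant. Below it no method attains the parametric rate, even on graphs with at most three edges. For graphs of bounded degree, the minimax error of an edge is $n^{-1/2}+m^{-1}$ up to logarithmic factors.

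## 1 Introduction

An undirected graphical model (Lauritzen, 1996) records which pairs among $d$ variables stay dependent once the others are held fixed. For a Gaussian vector with covariance $\boldsymbol\Sigma$, the edges are the nonzero off-diagonal entries of $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. Ren et al. (2015) showed that an edge can be estimated efficiently from $n$ observations when the degree is $o(\sqrt n/\log d)$, and that this order cannot be exceeded in general. The nonparanormal model (Liu et al., 2009, 2012; Xue and Zou, 2012) lets each variable be an unknown increasing function of a Gaussian one. For this model Gu et al. (2015) used Kendall's tau to test an edge and to build a confidence subgraph, that is, a graph contained in the true one with a prescribed probability.

These methods compare a variable across observations, so they take for granted that all observations are recorded on one scale. This often fails. The arrays analyzed by Gu et al. (2015) had first been quantile and median normalized. Microbiome studies record only relative abundances, and a respondent who ranks items reports no scale at all. In such cases one sees

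$$X_{ij}=g_i(Y_{ij}),$$

where $\boldsymbol Y_i$ is the vector of interest and $g_i$ is an unknown increasing map belonging to observation $i$. The usual remedy is to normalize and then treat the result as the truth. But normalization replaces each value by a function of all the variables in its observation, and it is known empirically to alter correlations (Qiu et al., 2005). We know of no theory that says when the subsequent inference is valid, or how much information is lost.

This paper answers both questions with no assumption on the $g_i$ beyond strict monotonicity. The answers depend on the overlap $m$ of the margins, defined in Section 2.

First, we show that ranking twice, within observations and then within variables, recovers the latent Gaussian sample well enough for fully efficient inference. Each entry is recovered only to accuracy about $m^{-1/2}$, which can be far worse than $n^{-1/2}$. Nevertheless the effect on a partial correlation is about $m^{-1}$. Hence $m\gg\sqrt n$ suffices up to logarithms, when the columns of $\boldsymbol\Theta$ have bounded $\ell_1$ norm. The overlap is needed only at the two endpoints and their neighbors, and in high dimensions it holds automatically for most vertices.

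Second, we show that no procedure can do with an overlap of smaller polynomial order. A rapid monotone oscillation of one margin leaves the graph unchanged, but seen through rankings it is indistinguishable from Gaussian measurement error. Such an error creates an edge of size $1/(m\log n)$ between the neighbors of the affected variable.

### 1.1 Further Comparison with Related Work

Gu et al. (2015) and Barber and Kolar (2018) need the ranks of each variable across observations. Kendall's tau is also inefficient, with variance inflated by $\pi^2/9$ at independence. Normal scores are efficient in fixed dimension (Klaassen and Wellner, 1997). Zhao (2026) proved that their correlation matrix is within $O((\log d+\log\log n)/n)$ of the latent sample correlation matrix. That result is the closest to our upper bounds, and it concerns undistorted data. We borrow its Lipschitz coupling of a Gaussian column with its scores. Its other main step uses the fact that a score column depends on one latent column only, which is false here. Our final regression step follows Ren et al. (2015).

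For compositional data, Cao et al. (2019) and Zhang et al. (2025) showed that a large dimension makes the latent covariance and precision matrices approximately identifiable. There the distortion has one parameter and the logarithmic scale is known. Thurstonian models for rankings (Thurstone, 1927; Maydeu-Olivares, 1999) have Gaussian margins and usually a fixed number of items. Our distortions and margins are both nonparametric. Conditions like $\sqrt n/m\to0$ are familiar as sufficient conditions for ignoring estimated factors (Bai and Ng, 2006). Here the condition is also necessary up to logarithms. The lower bound draws on the resolution limit of binomial mixtures (Vinayak et al., 2019) and on moment matching by Gauss quadrature (Wu and Verdú, 2010).

### 1.2 Organization of the Paper

Section 2 defines the model and the overlap. Section 3 gives the procedures, Section 4 their theory and the lower bounds, and Section 5 concludes. All proofs are in the appendices.

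### 1.3 Notation

Throughout, $n,d\ge3$, $[d]=\{1,\dots,d\}$, and

$$\ell=\log n,\qquad L=\log(nd).$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $\mathbf x,\mathbf y\in\mathbb R^n$ let $\langle\mathbf x,\mathbf y\rangle_n=\mathbf x^\top\mathbf y/n$, with norm $\|\cdot\|_n$. Let $\operatorname{cor}(\mathbf x,\mathbf y)=\langle\mathbf x,\mathbf y\rangle_n/(\|\mathbf x\|_n\|\mathbf y\|_n)$, with $0/0=0$. For a matrix $\mathbf A$, the $j$th column is $\mathbf A_j$, the columns in $S$ form $\mathbf A_S$, and $\|\mathbf A\|_1=\max_j\|\mathbf A_j\|_1$. Unless stated otherwise, positive constants $c,C$ depend only on the numbers $\nu,\kappa$ of Section 4.

## 2 Nonparanormal Graphical Models with Distorted Observations

Let $f_1,\dots,f_d$ be unknown increasing bijections from a common open interval onto $\mathbb R$. Let $\boldsymbol Y_1,\dots,\boldsymbol Y_n$ be independent copies of a nonparanormal vector $(Y_1,\dots,Y_d)$. Thus the matrix $\mathbf Z$ with entries $Z_{ij}=f_j(Y_{ij})$ has independent $N(\mathbf 0,\boldsymbol\Sigma)$ rows, where $\boldsymbol\Sigma$ is a correlation matrix. The graph $G^*$ joins $j$ and $k$ when the partial correlation

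$$\rho_{jk}=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$$

is nonzero. We observe $X_{ij}=g_i(Y_{ij})$. The maps $g_i$ are strictly increasing and otherwise arbitrary, and they may depend on the whole sample. For example, $g_i(y)=y/\sum_aY_{ia}$ gives compositional data. What survives every such distortion is the array of within-sample ranks

$$N_{ij}=\#\{a:X_{ia}\le X_{ij}\}=\#\{a:Y_{ia}\le Y_{ij}\}.$$

Conversely, $X_{ij}=N_{ij}$ is itself an admissible observation.

The rank of a variable is informative only if other variables take values near it. The next definition measures this.

**Definition 2.1.** The *central range* of variable $j$ is $\{y:|f_j(y)|\le2\sqrt\ell\}$. Its *overlap* $m_j$ is the largest number such that, for every interval $I$ in that range,

$$\sum_{a=1}^d\mathbb P(Y_a\in I)\ge m_j\,\mathbb P(Y_j\in I).$$

We write $V_m=\{j:\ m_a\ge m\text{ whenever }\Theta_{aj}\ne0\}$.

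Always $1\le m_j\le2d$, and $m_j=d$ if all margins coincide. The set $V_m$ consists of the vertices that, together with their neighbors, have overlap at least $m$.

## 3 Inference from Within-Sample Rankings

### 3.1 Local Graph Inference: A Double Ranking Approach

Break ties by setting $\widetilde N_{ij}=N_{ij}+u_{ij}$, with independent $u_{ij}$ uniform on $(0,1)$. Let $R_{ij}$ be the rank of $\widetilde N_{ij}$ among $\widetilde N_{1j},\dots,\widetilde N_{nj}$, and define

$$\widehat Z_{ij}=q_{R_{ij}},\qquad q_r=\Phi^{-1}\Big(\frac r{n+1}\Big).\tag{3.1}$$

Quantile normalization (Bolstad et al., 2003) replaces $X_{ij}$ by a common increasing function of $N_{ij}$. So (3.1) is quantile normalization followed by the normal scores transform, a standard preprocessing step in genomics (GTEx Consortium, 2017).

For a pair $A=\{j,k\}$ and each $b\in A$, compute

$$\widehat{\boldsymbol\beta}_b\in\arg\min_{\boldsymbol\beta}\ \tfrac12\|\widehat{\mathbf Z}_b-\widehat{\mathbf Z}_{A^c}\boldsymbol\beta\|_n^2+\lambda\|\boldsymbol\beta\|_1,\qquad\widehat{\boldsymbol\varepsilon}_b=\widehat{\mathbf Z}_b-\widehat{\mathbf Z}_{A^c}\widehat{\boldsymbol\beta}_b.\tag{3.2}$$

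Our estimator is $\widehat\rho_{jk}=\operatorname{cor}(\widehat{\boldsymbol\varepsilon}_j,\widehat{\boldsymbol\varepsilon}_k)$. The default penalty $\lambda=8\sqrt{L/n}$ involves no unknown quantity.

### 3.2 Local Graph Inference: Test and Confidence Interval

Let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. We reject $H_0:\Theta_{jk}=0$ when $\sqrt n|\widehat\rho_{jk}|>z_\alpha$. The confidence interval for $\rho_{jk}$ is

$$\widehat\rho_{jk}\pm z_\alpha(1-\widehat\rho_{jk}^2)/\sqrt n.\tag{3.3}$$

### 3.3 Global Graph Inference: Confidence Subgraph

The confidence subgraph $\widehat G$ joins $j$ and $k$ when

$$\sqrt n|\widehat\rho_{jk}|>t_\alpha,\qquad t_\alpha=\Phi^{-1}\Big(1-\frac\alpha{d(d-1)}\Big).\tag{3.4}$$

## 4 Theory of Local and Global Inference

We make two assumptions. The constants $\nu$ and $\kappa$ are fixed, and every other model parameter may vary with $n$.

**Assumption 4.1.** The eigenvalues of $\boldsymbol\Sigma$ lie in $[1/\nu,\nu]$. Each column of $\boldsymbol\Theta$ has at most $s$ nonzero entries, and $\|\boldsymbol\Theta\|_1\le M$.

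Since $1\le\|\boldsymbol\Theta\|_1\le\nu\sqrt s$, we may and do take $1\le M\le\nu\sqrt s$.

**Assumption 4.2.** The map $f_k\circ f_j^{-1}$ is $\kappa$-Lipschitz for all $j,k$.

Assumption 4.2 says that the variables have comparable spread on some common unknown scale. It does not restrict their locations. It holds, for example, for log-normal margins with bounded ratios of log-variances, and for all bi-Lipschitz deformations of them on the logarithmic scale. It forces most overlaps to be large.

**Proposition 4.3.** Let Assumption 4.2 hold, and let $D=\max_j|f_1(f_j^{-1}(0))|$ measure the spread of the medians.

(i) We have $\sum_j1/m_j\le C\sqrt\ell(D+\sqrt\ell)$. Under Assumption 4.1 it follows that $d-|V_m|\le Csm\sqrt\ell(D+\sqrt\ell)$.

(ii) If $b$ variables $a$ satisfy $|f_a-f_j|\le\ell^{-1/2}$ on the central range of $j$, then $m_j\ge cb$.

The bound in (i) on the number of exceptional vertices does not involve $d$. By (ii), log-normal margins whose two parameters fill a square grid in a fixed rectangle have $\min_jm_j\ge cd/\ell^{3/2}$.

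### 4.1 Approximation by the Gaussian Oracle

For $A=\{j,k\}$, let $\boldsymbol\varepsilon_j,\boldsymbol\varepsilon_k\in\mathbb R^n$ be the residuals of $\mathbf Z_j,\mathbf Z_k$ in their population regressions on $\mathbf Z_{A^c}$. An oracle who knows the distortions, the margins and the regression coefficients can compute

$$\rho^{\rm or}_{jk}=\operatorname{cor}(\boldsymbol\varepsilon_j,\boldsymbol\varepsilon_k).$$

This is the sample correlation of $n$ independent centered normal pairs with correlation $\rho_{jk}$. Put

$$\delta_m=\frac{\ell L}n+\frac{\ell^{3/2}L}m.$$

**Theorem 4.4.** Under Assumptions 4.1 and 4.2 there are constants $c_0,C_0,C$ with the following property. Let $m\ge1$, $\lambda\ge\max\{8\sqrt{L/n},C_0\delta_m\}$ and $s\lambda\le c_0$. Then, with probability at least $1-C/n$,

$$\max_{j\ne k\in V_m}|\widehat\rho_{jk}-\rho_{jk}^{\rm or}|\le C\Big(s\lambda^2+\frac{M\ell L}n+\frac{M^2\ell^{3/2}L}m\Big).$$

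Variables with poor overlap may enter the regressions (3.2), and the procedure does not need to know which ones they are. A similar statement holds for marginal correlations.

**Theorem 4.5.** Under Assumptions 4.1 and 4.2, if $\min_jm_j\ge m$, then with probability at least $1-C/n$,

$$\max_{j,k}\big|\operatorname{cor}(\widehat{\mathbf Z}_j,\widehat{\mathbf Z}_k)-\operatorname{cor}(\mathbf Z_j,\mathbf Z_k)\big|\le C\|\boldsymbol\Sigma\|_1\delta_m.$$

### 4.2 Asymptotic Distribution and Local Power

In this subsection and the next, $\lambda=8\sqrt{L/n}$ and

$$r_n=\frac{(s+M\ell)L}n+\frac{M^2\ell^{3/2}L}m.$$

**Theorem 4.6.** Suppose $\sqrt n\,r_n\to0$. Uniformly over models satisfying Assumptions 4.1 and 4.2, over all distortions, and over $j\ne k\in V_m$,

$$\frac{\sqrt n(\widehat\rho_{jk}-\rho_{jk})}{1-\widehat\rho_{jk}^2}\rightsquigarrow N(0,1).$$

Hence (3.3) has asymptotic coverage $1-\alpha$. If $\sqrt n\rho_{jk}\to K$, the rejection probability of the test tends to $\Phi(K-z_\alpha)+\Phi(-K-z_\alpha)$.

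**Remark 4.7.** The variance $(1-\rho_{jk}^2)^2$ is the efficiency bound even when the $\boldsymbol Y_i$ are observed. As in Ren et al. (2015), consider the submodel that varies only the conditional covariance of the two latent coordinates given the rest. After rescaling $f_j$ and $f_k$ it is nonparanormal, with sparsity at most $3s$. It is equivalent to a bivariate normal sample, in which $\rho_{jk}^{\rm or}$ is the maximum likelihood estimator.

**Remark 4.8.** If $m\ge n\ell^{3/2}$, the condition $\sqrt n\,r_n\to0$ follows from $(s+\ell^2)L=o(\sqrt n)$. For $s\ge\ell^2$ this is exactly the Gaussian sparsity condition. If $M$ is bounded, as in Gu et al. (2015), it suffices that

$$(s+\ell)L=o(\sqrt n),\qquad m\gg\sqrt n\,\ell^{3/2}L.$$

For bounded $s$ and $D=O(\sqrt\ell)$, Proposition 4.3 then shows that Theorem 4.6 covers all but $O(\sqrt n\,\ell^3L)$ of the $d$ vertices, with no overlap assumption.

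### 4.3 Theoretical Property of Confidence Subgraph

**Theorem 4.9.** Suppose Assumptions 4.1 and 4.2 hold, $d\to\infty$ and $\sqrt{nL}\,r_n\to0$. Fix $\zeta\in(0,2)$.

(i) With probability at least $1-\alpha-o(1)$, every edge of $\widehat G$ with both ends in $V_m$ belongs to $G^*$. In particular, $\liminf\mathbb P(\widehat G\subseteq G^*)\ge1-\alpha$ if $\min_jm_j\ge m$.

(ii) Any given pair in $V_m$ with $|\rho_{jk}|\ge(2+\zeta)\sqrt{\log d/n}$ is in $\widehat G$ with probability tending to one.

(iii) Let $\widetilde G$ be any graph computed from the undistorted sample, with $\mathbb P(\widetilde G\ne\emptyset)\le\alpha+o(1)$ under $N(\mathbf 0,\mathbf I)$. There is a Gaussian model with standard margins and one edge, of strength $(2-\zeta)\sqrt{\log d/n}$, under which $\widetilde G$ contains that edge with probability at most $\alpha+o(1)$.

### 4.4 Necessity of the Overlap Condition

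Let $\mathcal P(m)$ be the class of models that satisfy Assumptions 4.1 and 4.2 and have $\min_jm_j\ge m$. Here $\nu\ge4$, $\kappa\ge2$, $s\ge3$ and $M\ge4$ are fixed. In this subsection constants may also depend on $s$, $M$ and $\zeta$.

**Theorem 4.10.** Fix $\zeta>0$, and let $m$ be an integer with $n^\zeta\le m\le d/5$. For large $n$, the class $\mathcal P(m)$ contains two models, each with at most three edges, such that

$$\rho_{13}=0\ \text{ in the first},\qquad\rho_{13}\ge\frac c{m\log n}\ \text{ in the second},$$

and the two laws of the array $(N_{ij})$ are within $C/n$ in total variation.

So when $m\log n=o(\sqrt n)$, there are edges much stronger than $n^{-1/2}$ against which no valid test has asymptotic power above its level.

**Corollary 4.11.** If also $\ell L\le\sqrt n$, then for large $n$,

$$c\Big(\frac1{\sqrt n}+\frac1{m\ell}\Big)\le\inf_{\widetilde\rho}\sup_{\mathcal P(m)}\mathbb E|\widetilde\rho-\rho_{13}|\le C\Big(\frac1{\sqrt n}+\frac{\ell^{3/2}L}m\Big),$$

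where the infimum is over all estimators based on $(N_{ij})$.

## 5 Conclusions

Within-sample rankings support fully efficient inference on a nonparanormal graph when the overlap exceeds $\sqrt n$, and do not support inference at the parametric rate when it is smaller. Both statements hold up to logarithmic factors, and a preprocessing step already in common use attains the threshold. We have not closed the logarithmic gap, nor shown that the factor $M^2$ is necessary when $M$ grows. The lower bound uses margins that are only Lipschitz, so smoother margins may permit a bias correction. Distortions that create ties are not covered.

## A Proof of Results in Section 4

Applying $f_1$ to every coordinate changes neither the ranks nor the overlaps. We therefore assume that $f_j:\mathbb R\to\mathbb R$ and $1/\kappa\le f_j'\le\kappa$ almost everywhere. Put

$$F_a=\Phi\circ f_a,\qquad p_a=F_a',\qquad\Lambda=\sum_aF_a,\qquad p=\sum_ap_a,\qquad v=\sum_aF_a(1-F_a).$$

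From $\Phi(1-\Phi)\le C\phi$ and Definition 2.1 we have, almost everywhere,

$$v\le Cp,\qquad|v'|\le p,\qquad p\ge m_j\,\phi(f_j)/\kappa\ \text{ on the central range of }j.\tag{A.1}$$

"With high probability" (w.h.p.) means with probability at least $1-C(nd)^{-4}$. Any $O(d^3)$ such events hold together with probability at least $1-C/n$. Write $\boldsymbol\Delta=\widehat{\mathbf Z}-\mathbf Z$. The next two lemmas hold under Assumptions 4.1 and 4.2 and are proved in Appendix B.

**Lemma A.1.** For each $j$, w.h.p. $\|\boldsymbol\Delta_j\|_n^2\le C(L/n+\ell L/m_j)$.

**Lemma A.2.** Let $A\subset[d]$ have one or two elements, each with overlap at least $m$, and let $a\notin A$. Let $\boldsymbol\varepsilon$ be a fixed linear combination of the population residuals of $\mathbf Z_A$ on $\mathbf Z_{A^c}$, whose entries have variance at most one. Then w.h.p.

$$|\langle\widehat{\mathbf Z}_a,\boldsymbol\varepsilon\rangle_n|\le3\sqrt{L/n}+C\delta_m.\tag{A.2}$$

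If also $m_a\ge m$, then w.h.p.

$$|\langle\boldsymbol\Delta_a,\boldsymbol\varepsilon\rangle_n|\le C\delta_m.\tag{A.3}$$

Cauchy–Schwarz would give only about $\sqrt{\delta_m}$ in (A.3). This gain moves the required overlap from $n$ to $\sqrt n$.

### A.1 Proof of Proposition 4.3

(i) All central ranges lie in $[-D-2\kappa\sqrt\ell,\ D+2\kappa\sqrt\ell]$. Cover this interval by $C\sqrt\ell(D+\sqrt\ell)$ cells of length $\ell^{-1/2}$. For a cell $I$, let $J_I$ be the set of variables whose central range meets $I$. For $a\in J_I$, the function $\phi(f_a)$ varies by a bounded factor on $I$. So $p_a$ is comparable to $\sqrt\ell\,\mathbb P(Y_a\in I)$ almost everywhere on $I$. Since $1/m_j$ is the essential supremum of $p_j/p$ on the central range,

$$\frac1{m_j}\le C\sum_{I:\,j\in J_I}\frac{\mathbb P(Y_j\in I)}{\sum_{a\in J_I}\mathbb P(Y_a\in I)}.$$

Summing over $j$ proves the first claim. At most $m\sum_j1/m_j$ variables have overlap below $m$, and each excludes at most $s$ vertices from $V_m$.

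(ii) Each of the $b$ variables has $p_a\ge\kappa^{-2}e^{-3}p_j$ on the central range of $j$. □

### A.2 Proof of Theorem 4.4

We take $C_0$ large and $c_0$ small, so that $\sqrt{L/n}$ and $\delta_m$ are small and the right side of (A.2) is at most $\lambda/2$.

Let $\boldsymbol\xi_b=\mathbf Z\boldsymbol\Theta_b/\Theta_{bb}$ be the residual of $\mathbf Z_b$ on all other columns. Its entries have variance $1/\Theta_{bb}\in[1/\nu,1]$. Fix $A=\{j,k\}\subset V_m$. We have $(\boldsymbol\varepsilon_j,\boldsymbol\varepsilon_k)=\mathbf Z\boldsymbol\Theta_A(\boldsymbol\Theta_{AA})^{-1}$, and the entries of the conditional covariance $(\boldsymbol\Theta_{AA})^{-1}$ are bounded by one. Hence $\boldsymbol\varepsilon_j=\mathbf Z_j-\mathbf Z_{A^c}\boldsymbol\beta_j$ with $\|\boldsymbol\beta_j\|_1\le2M$. The support $S$ of $\boldsymbol\beta_j$ has at most $2s$ elements, all with overlap at least $m$.

We work on the intersection, over all such $A$, of the following events:

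- Lemma A.1 holds for every column.
- Lemma A.2 holds for $(A,\boldsymbol\varepsilon_j)$, for $(A,\boldsymbol\varepsilon_k)$, and for $(\{b\},\boldsymbol\xi_b)$ whenever $m_b\ge m$, each time for every admissible $a$.
- The inner products between the Gaussian vectors $\mathbf Z_b,\boldsymbol\xi_b,\boldsymbol\varepsilon_j,\boldsymbol\varepsilon_k$ used below are within $C\sqrt{L/n}$ of their means, by Bernstein's inequality.

This is a list of $O(d^3)$ events.

**Step 1: a compatibility inequality.** Let $\mathbf h=\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j$ and $\mathbf y=\widehat{\mathbf Z}_{A^c}\mathbf h$. For $b\in S$, Lemma A.1 gives $\langle\widehat{\mathbf Z}_b,\boldsymbol\xi_b\rangle_n\ge1/(2\nu)$. By (A.2), $|\langle\widehat{\mathbf Z}_a,\boldsymbol\xi_b\rangle_n|\le\lambda/2$ for every $a\ne b$. So $\boldsymbol\xi=\sum_{b\in S}\operatorname{sign}(h_b)\boldsymbol\xi_b$ satisfies

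$$\langle\mathbf y,\boldsymbol\xi\rangle_n\ge\frac{\|\mathbf h_S\|_1}{2\nu}-s\lambda\|\mathbf h\|_1,\qquad\|\boldsymbol\xi\|_n^2\le2\nu s+Cs^2\sqrt{L/n}\le Cs.$$

Therefore

$$\|\mathbf h_S\|_1\le C\sqrt s\,\|\mathbf y\|_n+2\nu c_0\|\mathbf h\|_1.\tag{A.4}$$

**Step 2: the regression error.** We have $\widehat{\mathbf Z}_j=\widehat{\mathbf Z}_{A^c}\boldsymbol\beta_j+\boldsymbol\varepsilon_j+\mathbf w$, where $\mathbf w=\boldsymbol\Delta_j-\boldsymbol\Delta_{A^c}\boldsymbol\beta_j$. By Lemma A.1 and (A.3),

$$\|\mathbf w\|_n^2\le CM^2(L/n+\ell L/m),\qquad|\langle\mathbf w,\boldsymbol\xi_k\rangle_n|\le CM\delta_m.$$

Comparing the objective (3.2) at $\widehat{\boldsymbol\beta}_j$ and at $\boldsymbol\beta_j$ gives

$$\tfrac12\|\mathbf y\|_n^2\le\langle\mathbf y,\boldsymbol\varepsilon_j+\mathbf w\rangle_n+\lambda(2\|\mathbf h_S\|_1-\|\mathbf h\|_1).$$

Here $\langle\mathbf y,\boldsymbol\varepsilon_j\rangle_n\le\lambda\|\mathbf h\|_1/2$ by (A.2), and $\langle\mathbf y,\mathbf w\rangle_n\le\|\mathbf y\|_n^2/4+\|\mathbf w\|_n^2$. Using (A.4) with $c_0\le1/(16\nu)$, we obtain

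$$\|\mathbf y\|_n^2+\lambda\|\mathbf h\|_1\le C(\|\mathbf w\|_n^2+s\lambda^2).$$

Let $\mathbf e_j=\widehat{\boldsymbol\varepsilon}_j-\boldsymbol\varepsilon_j=\mathbf w-\mathbf y$. Since $|\langle\mathbf y,\boldsymbol\xi_k\rangle_n|\le\lambda\|\mathbf h\|_1/2$ and $M^2L/n\le Cs\lambda^2$,

$$\|\mathbf e_j\|_n^2+|\langle\mathbf e_j,\boldsymbol\xi_k\rangle_n|\le C\big(s\lambda^2+M\ell L/n+M^2\ell^{3/2}L/m\big).\tag{A.5}$$

The same holds with $j$ and $k$ exchanged.

**Step 3: expansion of the correlation.** We may assume that the bound in (A.5) is small, since otherwise the theorem is trivial. The norms $\|\boldsymbol\varepsilon_j\|_n,\|\boldsymbol\varepsilon_k\|_n$ lie in $[c,C]$. Near this pair, $\operatorname{cor}$ has bounded second derivatives with respect to $\|\cdot\|_n$. Its gradient in the first argument is

$$\frac{\boldsymbol\varepsilon_k-\mathbf P\boldsymbol\varepsilon_k}{\|\boldsymbol\varepsilon_j\|_n\|\boldsymbol\varepsilon_k\|_n},$$

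where $\mathbf P$ is the projection on $\boldsymbol\varepsilon_j$. Because $\boldsymbol\varepsilon_k-\boldsymbol\xi_k$ is a multiple of $\boldsymbol\varepsilon_j$, the numerator equals $\boldsymbol\xi_k-\mathbf P\boldsymbol\xi_k$. Because $\boldsymbol\xi_k$ is independent of $\boldsymbol\varepsilon_j$, we have $\|\mathbf P\boldsymbol\xi_k\|_n\le C\sqrt{L/n}$. The second argument is symmetric. Hence

$$|\widehat\rho_{jk}-\rho^{\rm or}_{jk}|\le C\big(|\langle\mathbf e_j,\boldsymbol\xi_k\rangle_n|+|\langle\mathbf e_k,\boldsymbol\xi_j\rangle_n|+\|\mathbf e_j\|_n^2+\|\mathbf e_k\|_n^2+L/n\big),$$

and (A.5) completes the proof. □

### A.3 Proof of Theorem 4.5

We may assume that $\delta_m$ is small. The identity

$$\mathbf Z_k-\Sigma_{jk}\mathbf Z_j=\sum_{b\ne j}(\Sigma_{bk}-\Sigma_{jk}\Sigma_{bj})\Theta_{bb}\boldsymbol\xi_b$$

and (A.3) give $|\langle\boldsymbol\Delta_j,\mathbf Z_k-\Sigma_{jk}\mathbf Z_j\rangle_n|\le C\|\boldsymbol\Sigma\|_1\delta_m$ for all $j\ne k$. Repeat Step 3 above at the pair $(\mathbf Z_j,\mathbf Z_k)$, with perturbations $\boldsymbol\Delta_j,\boldsymbol\Delta_k$ and with $\mathbf Z_k-\Sigma_{jk}\mathbf Z_j$ in place of $\boldsymbol\xi_k$. Lemma A.1 bounds the quadratic terms. □

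### A.4 Proof of Theorem 4.6

We have $\delta_m\le r_n=o(n^{-1/2})$ and $s\lambda\to0$. So Theorem 4.4 applies and gives $\widehat\rho_{jk}-\rho_{jk}^{\rm or}=o_{\mathbb P}(n^{-1/2})$ uniformly. The law of $\rho^{\rm or}_{jk}$ depends only on $n$ and $\rho_{jk}$, and $1-\rho_{jk}^2\ge\nu^{-4}$. On this compact range, the central limit theorem and the delta method give $\sqrt n(\rho_{jk}^{\rm or}-\rho_{jk})/(1-\rho_{jk}^2)\rightsquigarrow N(0,1)$ uniformly. All claims follow by Slutsky's theorem. □

### A.5 Proof of Theorem 4.9

(i) The hypothesis implies $L^3=o(n)$. For a non-edge in $V_m$, the residuals are independent. Thus $\sqrt n\rho_{jk}^{\rm or}=W_{jk}\sigma/\|\boldsymbol\varepsilon_k\|_n$, where $\sigma^2$ is the variance of an entry of $\boldsymbol\varepsilon_k$ and

$$W_{jk}=\frac{\boldsymbol\varepsilon_j^\top\boldsymbol\varepsilon_k}{\sigma\|\boldsymbol\varepsilon_j\|_2}\sim N(0,1).$$

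On the event in the proof of Theorem 4.4, selecting this pair forces

$$|W_{jk}|>(t_\alpha-C\sqrt n\,r_n)(1-C\sqrt{L/n})=t_\alpha-o(L^{-1/2}).$$

Since $t_\alpha=O(\sqrt L)$, this has probability $(1+o(1))\,2\alpha/(d(d-1))$. Sum over pairs and add $C/n$.

(ii) This follows from $t_\alpha=(2+o(1))\sqrt{\log d}$ and Theorem 4.6.

(iii) We use the standard truncated second moment method. Let $\mathbb P_e$ be the model with the single edge $e$ of strength $\rho=(2-\zeta)\sqrt{\log d/n}$. Let $\mathcal L_e$ be its likelihood ratio against the null law $\mathbb P_0$. Under $\mathbb P_e$, $\log\mathcal L_e$ has variance $O(\log d)$ and mean

$$-\tfrac n2\log(1-\rho^2)\le(2-\zeta+o(1))\log d.$$

Hence $\mathcal L_e'=\mathcal L_e\mathbb 1(\mathcal L_e\le d^{2-\zeta/2})$ has $\mathbb E_0\mathcal L_e'\to1$ and $\mathbb E_0\mathcal L_e'^2\le d^{2-\zeta/2}$. For $e\ne e'$, integrating out a vertex in $e\setminus e'$ gives $\mathbb E_0\mathcal L_e\mathcal L_{e'}=1$. So the average of the $\mathcal L'_e$ tends to one in mean square, and the average of the $\mathcal L_e$ tends to one in mean. The average of $\mathbb P_e(e\in\widetilde G)$ is therefore at most $\mathbb P_0(\widetilde G\ne\emptyset)+o(1)$. □

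### A.6 Proof of Theorem 4.10

**Step 1: an oscillation with Gaussian moments.** Fix an integer $J\ge4/\zeta$. Let $x_0<\dots<x_J$ and $w_0,\dots,w_J>0$ be the Gauss quadrature nodes and weights for $N(0,1)$. Let $\mathcal U$ be the uniform law on $[x_0,x_J]$. Solving a Vandermonde system gives numbers $a_i$ such that $\sum_ia_i\delta_{x_i}$ has the same moments as $\mathcal U$ in degrees $0,\dots,J$. For small $w>0$,

$$\mu=w\,\mathcal U+\sum_i(w_i-wa_i)\delta_{x_i}$$

is a probability law on $[x_0,x_J]$ with standard normal moments up to degree $J$. Since $\mu\ge w\,\mathcal U$, its quantile function $Q$ is Lipschitz. Extend $\chi(\theta)=Q(|\theta|/\pi)$ periodically from $[-\pi,\pi]$. Then $\chi$ is bounded and has a Lipschitz constant $C_J$, and $\chi(\vartheta)\sim\mu$ when $\vartheta$ is uniform over a period. Set

$$\omega=5\sqrt{m\ell},\qquad\tau=\frac1{2C_J\omega},\qquad t(z)=z+\tau\chi(\omega z).$$

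The slopes of $t$ lie in $[1/2,3/2]$.

**Step 2: the two models.** Let $Z_1,Z_2,Z_3$ be a standard Gaussian Markov chain with consecutive correlations $1/2$. Let $Z_4,\dots,Z_d$ and $W$ be further independent standard normals. Choose $3m$ indices above 3, called references, and put $Y_a=Z_a$ for them. For all other $a\ne2$ put $Y_a=Z_a+10\sqrt L$. The models differ only in variable 2:

$$Y_2=t(Z_2)\quad\text{in the first},\qquad Y_2=Z_2+\tau W\quad\text{in the second}.$$

The first is nonparanormal with $\rho_{13}=0$. The second is Gaussian, and direct calculation gives $\rho_{13}=\tau^2/(3+4\tau^2)\ge c/(m\ell)$.

The chain has $\|\boldsymbol\Theta\|_1=3$ and $\|\boldsymbol\Sigma\|_1=2$, so both assumptions hold in both models for large $n$. Each $a\ne2$ belongs to a group of at least $m$ variables with the same margin. Since $\tau\sqrt\ell\to0$, the density of $Y_2$ is at most $3\phi$ on its central range, and so $m_2\ge m$. Both models thus lie in $\mathcal P(m)$.

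Except with probability $O(1/n)$, in every observation the shifted variables all exceed $Y_2$ and the references. Let $T$ be the number of references below $Y_2$. Apart from that exceptional event, a ranking can be generated from $(Z_1,Z_3,T)$ by a randomization common to both models. It therefore suffices to show that the two conditional laws of $T$ given $(Z_1,Z_3)$ are within $Cn^{-2}$ in total variation.

**Step 3: the phase is invisible.** Let $\gamma$ be the conditional density of $Z_2$, which is normal with variance $3/5$. Let

$$B_r(y)=\binom{3m}r\Phi(y)^r(1-\Phi(y))^{3m-r},\qquad\Psi_{r,\theta}(z)=\gamma(z)B_r(z+\tau\chi(\theta)).$$

Write $\widehat\Psi(u)=\int\Psi(z)e^{-\mathrm iuz}dz$. Each $\Psi_{r,\theta}$ is a Schwartz function. By Poisson summation, the conditional probability of $T=r$ in the first model is

$$\frac1\omega\int_0^{2\pi}\sum_{k\in\mathbb Z}\Psi_{r,\theta}\Big(\frac{\theta+2\pi k}\omega\Big)d\theta=\frac1{2\pi}\int_0^{2\pi}\sum_{k\in\mathbb Z}\widehat\Psi_{r,\theta}(k\omega)e^{\mathrm ik\theta}d\theta.\tag{A.6}$$

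The function $\Phi$ is entire. Integrating $\phi$ along a horizontal line shows that

$$|\Phi(x+\mathrm iy)|+|1-\Phi(x+\mathrm iy)|\le e^{y^2/2}.$$

Also $|\gamma(x+\mathrm iy)|=\gamma(x)e^{5y^2/6}$. Hence $\sum_r\int|\Psi_{r,\theta}(x+\mathrm iy)|dx\le e^{3my^2}$, and shifting the contour gives

$$\sum_r|\widehat\Psi_{r,\theta}(u)|\le\inf_{y\ge0}e^{3my^2-y|u|}=e^{-u^2/(12m)}.$$

Summed in absolute value over $r$, the terms with $k\ne0$ in (A.6) contribute at most $\sum_{k\ne0}n^{-2k^2}\le4n^{-2}$. The terms with $k=0$ form the law that $T$ would have if $Y_2=Z_2+\tau W'$, with $W'\sim\mu$ independent of everything else.

**Step 4: moment matching.** Taylor's formula gives

$$\Big\|\gamma(\cdot-x)-\sum_{r\le J}\frac{(-x)^r}{r!}\gamma^{(r)}\Big\|_{L^1}\le C|x|^{J+1}.$$

Since $W$ and $W'$ have equal moments up to degree $J$, the conditional laws of $Z_2+\tau W$ and $Z_2+\tau W'$ are within $C\tau^{J+1}\le Cn^{-2}$ in total variation. The same then holds for the resulting laws of $T$. □

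### A.7 Proof of Corollary 4.11

For the lower bound, apply Le Cam's two-point method to the pair in Theorem 4.10. Apply it also to $N(\mathbf 0,\mathbf I)$ and the Gaussian model whose only edge has $\rho_{13}=1/(2\sqrt n)$.

For the upper bound, take $\lambda=\max\{8\sqrt{L/n},C_0\delta_m\}$. If $s\lambda>c_0$, the claimed bound is at least a constant and is trivial. Otherwise Theorem 4.4 gives $\mathbb E|\widehat\rho_{13}-\rho_{13}^{\rm or}|\le C\delta_m$. Finally, $\mathbb E|\rho^{\rm or}_{13}-\rho_{13}|\le C/\sqrt n$. □

## B Proof of Auxiliary Lemmas in Appendix A

We use two standard bounds, each valid with probability at least $1-(nd)^{-10}$.

(E1) A sum of $n$ independent $[0,1]$-valued variables with common mean $\mu$ is at most $C(n\mu+L)$.

(E2) If $\mathbf x\sim N(\mathbf 0,\sigma^2\mathbf I_n)$ with $\sigma\le1$, and $z\ge0$, then $\sum_i(|x_i|-z)_+^2\le C(n\phi(z)+L)$.

The first is Bernstein's inequality. The second is Gaussian concentration for the square root of the sum, which is 1-Lipschitz. We also use $|q_r|\le\sqrt{2\ell}$ and $\sum_rq_r^2\le n$. The latter is Jensen's inequality for the convex function $(\Phi^{-1})^2$ at uniform order statistics.

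### B.1 Concentration Within One Observation

For one observation, let $N(y)=\#\{a:Y_a\le y\}$.

**Lemma B.1.** With probability at least $1-(nd)^{-10}$, an observation is *regular*, meaning that:

(i) $|N(y)-\Lambda(y)|\le C(\sqrt{Lv(y)}+L)$ for all $y$;

(ii) $\int_Ip\le CL$ for every interval $I$ that contains at most three of the $Y_a$.

*Proof.* Theorem 1(i) of Chen et al. (2015) implies the following. If $(Z_1,\dots,Z_d)\sim N(\mathbf 0,\boldsymbol\Sigma)$ has unit variances and $\boldsymbol\Sigma\preceq\nu\mathbf I$, then for all nonnegative measurable $h_a$,

$$\mathbb E\prod_ah_a(Z_a)\le\prod_a\big(\mathbb Eh_a(Z_a)^\nu\big)^{1/\nu}.\tag{B.1}$$

For $|t|\le1$ this gives $\mathbb E\exp\{t(N(y)-\Lambda(y))/\nu\}\le\exp\{t^2v(y)/\nu\}$. Therefore

$$\mathbb P\big(|N(y)-\Lambda(y)|\ge2\sqrt{\nu v(y)x}+2\nu x\big)\le2e^{-x}.$$

Apply this with $x=12L$ at the grid points $\Lambda^{-1}(r)$, $r=0,\dots,d$, where the two end points are $\pm\infty$. Between consecutive grid points $N$ is monotone, while $\Lambda$ and $v$ change by at most one. This proves (i).

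If $N(I)$ counts the $Y_a$ in $I$, then (B.1) gives $\mathbb Ee^{-N(I)/\nu}\le\exp\{-\int_Ip/(2\nu)\}$. So $\mathbb P(N(I)\le3)\le\exp\{3-\int_Ip/(2\nu)\}$. A union bound over open intervals with grid end points proves (ii). □

### B.2 Proof of Lemma A.1

Write $m=m_j$. Let $H$ be the distribution function of $\widetilde N_{ij}$, which is continuous, and put $T_i=\Phi^{-1}(H(\widetilde N_{ij}))$. The $T_i$ are independent standard normals, and almost surely their ranks are the $R_{ij}$.

**Bounding $\widehat{\mathbf Z}_j-\mathbf T$.** This step follows Zhao (2026). By the rearrangement inequality, $\|\widehat{\mathbf Z}_j-\mathbf T\|_2$ is the distance from $\mathbf T$ to the set of permutations of $(q_1,\dots,q_n)$. It is therefore 1-Lipschitz in $\mathbf T$.

The function $\Phi^{-1}(u)$ is Lipschitz in $\log\{u/(1-u)\}$. At the $r$th uniform order statistic, this logit is distributed as $\log\Gamma_r-\log\Gamma'_{n+1-r}$, for gamma variables with the indicated shapes. Since $\mathbb E\log^2(\Gamma_r/r)\le C/r$, we get $\mathbb E\|\widehat{\mathbf Z}_j-\mathbf T\|_2^2\le C\ell$. Gaussian concentration now gives $\|\widehat{\mathbf Z}_j-\mathbf T\|_2^2\le CL$ w.h.p.

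**Bounding $\mathbf T-\mathbf Z_j$.** Let $C_1\ge1$ be a large constant. If $100C_1^2\ell L/m\ge\phi(0)$, the lemma follows from $\|\widehat{\mathbf Z}_j\|_n\le1$ and (E2) with $z=0$. Otherwise define $z_*>0$ and $\eta$ by

$$\phi(z_*)=\max\Big\{\frac{100C_1^2\ell L}m,\ \frac1n\Big\},\qquad\eta=\eta(z)=C_1\sqrt{\frac L{m\phi(z)}}\quad(|z|\le z_*).$$

Then $z_*\le\sqrt{2\ell}$ and $\eta\le1/(10\sqrt\ell)$. So $[z-2\eta,z+2\eta]$ lies in $[-2\sqrt\ell,2\sqrt\ell]$, and $\phi\ge\phi(z)/2$ on it.

Fix $|z|\le z_*$, and put $y=f_j^{-1}(z)$ and $y_\pm=f_j^{-1}(z\pm\eta)$. We claim that the counting functions $N,N^*$ of any two regular observations satisfy

$$N^*(y_-)<N(y)<N^*(y_+).\tag{B.2}$$

Let $v_0$ be the minimum of $v$ on $[y,y_+]$, and let $G=\Lambda(y_+)-\Lambda(y)$. This interval has length at least $\eta/\kappa$. By (A.1), both $p\ge cm\phi(z)$ and $p\ge cv_0$ on it. As $m\phi(z)\ge L$,

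$$G\ge c\eta\big(m\phi(z)+\sqrt{m\phi(z)v_0}\big)\ge cC_1\big(L+\sqrt{Lv_0}\big).$$

Also $v\le v_0+G$ on the interval. The two errors allowed by Lemma B.1(i) thus total at most $C(L+\sqrt{Lv_0}+\sqrt{LG})$, which is less than $G$ when $C_1$ is large. This proves the second inequality in (B.2), and the first is proved in the same way.

Suppose that observation $i$ is regular and $Z_{ij}\ge z$. By (B.2), every regular observation whose $j$th latent coordinate is at most $z-\eta$ gives variable $j$ a rank strictly below $N_{ij}$. Hence

$$\Phi(T_i)=H(\widetilde N_{ij})\ge\Phi(z-\eta)-(nd)^{-10}\ge\Phi(z-2\eta),$$

where we used $\eta\phi(z)/2\ge L/(2m)\ge1/(4d)$. Likewise $Z_{ij}\le z$ implies $T_i\le z+2\eta$.

W.h.p. all $n$ observations are regular. Taking $z=Z_{ij}$ or $z=\pm z_*$, we then get

$$|T_i-Z_{ij}|\le\begin{cases}2\eta(Z_{ij}),&|Z_{ij}|\le z_*,\\[2pt]1+(|T_i|-z_*)_++(|Z_{ij}|-z_*)_+,&|Z_{ij}|>z_*.\end{cases}$$

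Now $\mathbb E[\eta(Z_{ij})^2;|Z_{ij}|\le z_*]=2C_1^2z_*L/m$ and $\mathbb P(|Z_{ij}|>z_*)\le C\phi(z_*)$. By (E1) and (E2), w.h.p. $\|\mathbf T-\mathbf Z_j\|_2^2\le C(n\ell L/m+L)$. □

### B.3 Proof of Lemma A.2

Construct $\mathbf Z'$ by keeping $\mathbf Z_{A^c}$ and redrawing $\mathbf Z_A$ from its conditional law. Primed quantities are computed from $\mathbf Z'$ with the same $u_{ij}$. The primed sample has the same law as the original one and is independent of $\boldsymbol\varepsilon$. So w.h.p.

$$|\langle\widehat{\mathbf Z}'_a,\boldsymbol\varepsilon\rangle_n|\le3\sqrt{L/n},\qquad|\langle\boldsymbol\Delta_a',\boldsymbol\varepsilon\rangle_n|\le3\sqrt{L/n}\,\|\boldsymbol\Delta_a'\|_n.$$

If $m_a\ge m$, Lemma A.1 bounds the last expression by $C\delta_m$. Put $\mathbf x=\widehat{\mathbf Z}_a-\widehat{\mathbf Z}_a'=\boldsymbol\Delta_a-\boldsymbol\Delta_a'$. It remains to show that w.h.p.

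$$|\langle\mathbf x,\boldsymbol\varepsilon\rangle_n|\le C\delta_m.\tag{B.3}$$

**Step 1: a given rank is rarely crossed.** Consider one observation, and let $N^\circ=\#\{b\notin A:Y_b\le Y_a\}$. Its ranks $N_a$ and $N_a'$ lie in $[N^\circ,N^\circ+2]$. Let $E_r=\{N^\circ=r,\ N_a\ne N'_a\}$.

If $N_a\ne N_a'$, then $Y_a$ lies between $Y_k$ and $Y_k'$ for some $k\in A$, and so $|f_k(Y_a)|\le\max(|Z_k|,|Z_k'|)$. By symmetry between the two samples,

$$\mathbb P(E_r)\le2\sum_{k\in A}\mathbb P\big(N^\circ=r,\ |f_k(Y_a)|\le|Z_k|\big).$$

Up to a null set, the event on the right is $\{Y_a\in I\}$, where $I$ is the intersection of $\{y:|f_k(y)|\le|Z_k|\}$ with the $r$th open gap of the points $\{Y_b:b\notin A\cup\{a\}\}$. The interval $I$ is determined by the coordinates other than $a$, and it contains at most three of the $Y_b$. If the observation is regular and $|Z_k|\le\sqrt{2\ell}$, then Lemma B.1(ii) and (A.1) bound its length by

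$$|I|\le\frac{CL}{m\phi(Z_k)}.$$

This last inequality is an event determined by the coordinates other than $a$. Given those coordinates, $Y_a$ has density at most $\kappa\sqrt\nu$. Consequently

$$\mathbb P(E_r)\le\frac{CL}m\,\mathbb E\Big[\frac{\mathbb 1(|Z_k|\le\sqrt{2\ell})}{\phi(Z_k)}\Big]+\frac Cn\le C\Big(\frac{\sqrt\ell L}m+\frac1n\Big).$$

Apply (E1) to each $r\le d$. If a real number $t$ separates $\widetilde N_{ia}$ from $\widetilde N'_{ia}$, then observation $i$ lies in $E_r$ for some $r\in\{\lfloor t\rfloor-2,\lfloor t\rfloor-1,\lfloor t\rfloor\}$. Hence w.h.p.

$$b_*:=\sup_t\#\big\{i:\mathbb 1(\widetilde N_{ia}\le t)\ne\mathbb 1(\widetilde N_{ia}'\le t)\big\}\le C\big(n\sqrt\ell L/m+L\big).\tag{B.4}$$

**Step 2: the scores move little in $\ell_1$.** Let $J_r=\{i:R_{ia}\le r\}$, and define $J_r'$ in the same way. Choose $t$ with $J_r=\{i:\widetilde N_{ia}\le t\}$, and let $J=\{i:\widetilde N_{ia}'\le t\}$. Then $|J_r\triangle J|\le b_*$. The sets $J$ and $J_r'$ are nested, so $|J\triangle J_r'|=\big||J|-r\big|\le b_*$. Therefore

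$$\|\mathbf x\|_1=\sum_{r=1}^{n-1}(q_{r+1}-q_r)\,|J_r\triangle J_r'|\le4\sqrt{2\ell}\,b_*,\qquad\|\mathbf x\|_2^2\le2\sqrt{2\ell}\,\|\mathbf x\|_1\le16\ell b_*.$$

Split each $|\varepsilon_i|$ at the level $\sqrt{2\ell}$ and use (E2). This gives, w.h.p.,

$$|\mathbf x^\top\boldsymbol\varepsilon|\le\sqrt{2\ell}\,\|\mathbf x\|_1+C\sqrt L\,\|\mathbf x\|_2\le C(\ell b_*+L).$$

Dividing by $n$ and using (B.4) proves (B.3). □

## References

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46.

Bolstad, B. M., Irizarry, R. A., Åstrand, M. and Speed, T. P. (2003). A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. *Bioinformatics* 19.

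Cao, Y., Lin, W. and Li, H. (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *J. Amer. Statist. Assoc.* 114.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

GTEx Consortium (2017). Genetic effects on gene expression across human tissues. *Nature* 550.

Gu, Q., Cao, Y., Ning, Y. and Liu, H. (2015). Local and global inference for high dimensional nonparanormal graphical models. arXiv preprint.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* 40.

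Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10.

Maydeu-Olivares, A. (1999). Thurstonian modeling of ranking data via mean and covariance structure analysis. *Psychometrika* 64.

Qiu, X., Brooks, A. I., Klebanov, L. and Yakovlev, A. (2005). The effects of normalization on the correlation structure of microarray data. *BMC Bioinformatics* 6.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Thurstone, L. L. (1927). A law of comparative judgment. *Psychol. Rev.* 34.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference*.

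Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* 40.

Zhang, S., Wang, H. and Lin, W. (2025). CARE: Large precision matrix estimation for compositional data. *J. Amer. Statist. Assoc.* 120.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
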